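\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}

\title{Towards the True Cost of Model Size in Differentially Private Classification:\\ A Square-Root Law in Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large models often lose more accuracy under differential privacy (DP) than small ones. Suppose that training produces $p$ weights with Euclidean sensitivity $\Delta$, and that the model to be released can be described in $b$ bits. Gaussian noise moves the weights by about $\Delta\sqrt p$, and the exponential mechanism moves them by about $\Delta b$. We prove that about $\Delta\sqrt b$ is always enough. For every training procedure there is an $(\eps,\delta)$-DP mechanism that returns exactly the model the procedure would return on some dataset whose weights are within $\tilde O(\Delta\sqrt b)$ of the true ones. The bound does not involve $p$, needs no convexity and no assumption on the data, and is optimal up to logarithmic factors for constant $\eps$. Consequently, the cost of making a stable learner of a Lipschitz model private is the square root of the metric entropy of the functions it can output, however many parameters represent them. The proof shows that one may assume each dataset has only $b/\delta^2$ neighbours, after which privately checking a candidate is enough for privately finding one. The mechanism is not computationally efficient.
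\end{abstract}

\section{Introduction}

Modern classifiers are large, and many are trained on records that have to stay confidential. Differential privacy \cite{DMNS,DR} is the usual protection, and it is usually obtained by adding noise. Shen, Wang, Sun and Shen \cite{SWSS} reported that a privately trained ResNet50 classifies CIFAR-10 worse than a privately trained ResNet18. They attributed this to noise accumulating over coordinates, analysed linear discriminant analysis on perturbed Gaussian data, and proposed to discard features. Their analysis concerns one way of adding noise. It does not say how much of the loss is forced by privacy.

Two general mechanisms give two different answers. Let training produce weights in $\R^p$ that move by at most $\Delta$ when one record changes. Let the final model, after any pruning, distillation or rounding, take $b$ bits. The Gaussian mechanism perturbs the weights by about $\Delta\sqrt p$, so it charges for every parameter, including redundant ones. The exponential mechanism ignores $p$, but its perturbation is about $\Delta b$, so it loses the square root that makes approximate DP useful. This leads to our question:
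\begin{center}
\emph{Can every training procedure be made private at the cost of\\ the square root of the size of the model that it releases?}
\end{center}
We show that it can, and that no smaller power of the size is possible.

\subsection{Our Contributions}
\begin{itemize}
\item \textbf{Square-root law.} Any procedure with a $b$-bit output can be evaluated under $(\eps,\delta)$-DP with a perturbation $\tilde O(\Delta\sqrt b)$, measured in any Euclidean statistic of sensitivity $\Delta$ (Theorem~\ref{thm:main}). A lower bound of order $\Delta\sqrt b$ holds already for the signs of a mean (Theorem~\ref{thm:lower}).
\item \textbf{Verification implies selection.} The law is a case of a reduction that starts from an arbitrary private mechanism. One can privately output the model of a dataset that this mechanism cannot tell from the true one with error probability $\exp(-\tilde O(b))$ (Theorem~\ref{thm:verify}).
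\item \textbf{Applications.} We obtain private selection among $N$ arbitrary Lipschitz scores with regret $\tilde O(\Delta\sqrt{\log N})$, and an analogue of the Gaussian mechanism in every metric space of bounded doubling dimension. We also obtain private versions of stable classifiers at a cost independent of their number of parameters, and a quadratic saving of approximate over pure DP for every Lipschitz function of a bounded mean.
\end{itemize}

\subsection{Related Works}

\textbf{Model Size and Privacy:} Output perturbation \cite{CMS} and noisy gradient descent \cite{BST} cost $\sqrt p$ in general. This can be avoided when there is a margin \cite{BMS}, when gradients lie near a subspace \cite{Li}, and for random features \cite{BM}. Each of these results uses the structure of a particular model or loss. For worst-case PAC learning of a finite class the generic sample bound is linear in $b$ \cite{KLNRS}, and its gap to the non-private bound is the subject of recent work \cite{NST,ST,MY}. Our results assume a Euclidean sensitivity bound and do not close that gap.

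\textbf{Private Selection:} The closest earlier result for an arbitrary procedure is the inverse sensitivity mechanism \cite{MT,JS,AD}, which also underlies the reductions from robustness to privacy \cite{AUZ,HKMN}. It returns the model of a dataset that differs from the true one in $O(b/\eps)$ records. For general scores, linear dependence on $b$ is necessary even under approximate DP \cite{SU}. A square root is known when the scores are linear in the statistic, or the candidates are points in its space. In those cases Gaussian noise followed by maximisation or projection is enough \cite{NTZ,TTZ}. We know of no earlier bound for arbitrary procedures that is both independent of $p$ and sublinear in $b$.

\textbf{Techniques:} Our weights combine the path penalty of the inverse sensitivity mechanism with a tempered likelihood, analysed as in \cite{BC,Zhang}. We apply them to a tree-indexed Markov chain \cite{BP}. The passage from the tree to all datasets uses the mutual information bound on generalisation \cite{RZ,XR} in its one-sample form \cite{BZV}. The lower bound is the standard fingerprinting argument \cite{BUV,DSSUV}, which we include for completeness.

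\subsection{Outline of The Paper}
Section~\ref{sec:def} fixes definitions. Section~\ref{sec:theory} states the main results and the algorithm. Section~\ref{sec:app} applies them to selection and classification. Proofs are in the appendix.

\section{Basic Definitions}\label{sec:def}

A dataset is an element of $\cU^n$, where $\cU$ is a finite set of possible records. No bound below depends on $|\cU|$. We write $d_H$ for the Hamming distance and call $S,S'$ \emph{neighbours} if $d_H(S,S')\le1$. The norm $\|\cdot\|$ is Euclidean. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors, including powers of $\ln(1/\delta)$. Throughout, $0<\eps\le1$, $0<\delta\le1/2$ and $b\ge1$.

\begin{definition}[Differential Privacy \cite{DMNS,DR}]
For distributions $Q,Q'$ let
\[
H_\eps(Q,Q')=\sup_E\big(Q(E)-e^\eps Q'(E)\big).
\]
A mechanism $M$ is $(\eps,\delta)$-DP if $H_\eps(M(S),M(S'))\le\delta$ for all neighbours $S,S'$. It is \emph{pure} $\eps$-DP if the same holds with $0$ in place of $\delta$.
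\end{definition}

\begin{definition}[Gaussian Mechanism]\label{def:gauss}
A statistic $\phi:\cU^n\to\R^p$ has \emph{sensitivity} $\Delta$ if $\|\phi(S)-\phi(S')\|\le\Delta$ for all neighbours. The Gaussian mechanism releases $\phi(S)+\mathcal N(0,\sigma^2I_p)$. For $\eps<1$ and $\sigma=2\Delta\sqrt{\ln(1.25/\delta)}/\eps$ it is $(\eps,\delta)$-DP \cite[Theorem A.1]{DR}.
\end{definition}

The statistic may be a vector of trained weights, or a vector of feature means.

\begin{definition}[Training Procedure and Backward Error]
A \emph{training procedure} is any map $F:\cU^n\to\cC$ into a finite set of models. It has \emph{size} $b$ if $|\cC|\le2^b$. The \emph{backward error} of a model $c$ on $S$ is
\[
\mathrm{err}(S,c)=\min\{\|\phi(S')-\phi(S)\|:\ S'\in\cU^n,\ F(S')=c\},
\]
where the minimum of the empty set is $\infty$.
\end{definition}

Thus a small backward error means that $c$ is an exact output of $F$, on data with nearly the same statistic. We assume nothing about $F$. It may be discontinuous, and it need not be a function of $\phi$.

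\begin{definition}[Bhattacharyya Distance]
Let $G$ be a mechanism, and let $g_S$ be the density of $G(S)$ with respect to a common measure. Put
\[
B_G(S,S')=-\ln\int\sqrt{g_S\,g_{S'}}\ \in[0,\infty].
\]
\end{definition}

The likelihood ratio test between $G(S)$ and $G(S')$ errs with probability at most $e^{-B_G(S,S')}$. For the Gaussian mechanism, in every dimension,
\begin{equation}\label{eq:bhat}
B_G(S,S')=\frac{\|\phi(S)-\phi(S')\|^2}{8\sigma^2}.
\end{equation}

\section{Theoretical Results}\label{sec:theory}

We first state the square-root law and its converse. We then state the reduction behind it, and finally the algorithm.

\subsection{Impact of Model Size Under DP}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\phi$ have sensitivity $\Delta$, let $F$ be a training procedure of size $b$, and put
\begin{equation}\label{eq:r}
r(b)=\frac{C\Delta}{\eps^{3/2}}\,\sqrt{b+\ln\frac1\delta}\ \ln\frac b\delta .
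\end{equation}
Then there is an $(\eps,\delta)$-DP mechanism $M$ such that, for every $S$, with probability one,
\[
\mathrm{err}(S,M(S))\le r(b).
\]
The size need only be bounded locally. The conclusion still holds if, for every $S$, the procedure $F$ takes at most $2^b$ values on $\{S':\|\phi(S')-\phi(S)\|\le r(b)+\Delta\}$.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lc}
\toprule
Mechanism & Perturbation of the statistic\\
\midrule
Gaussian mechanism & $\Delta\sqrt p$\\
Inverse sensitivity mechanism & $\Delta\, b$\\
Theorem~\ref{thm:main} & $\Delta\sqrt b$\\
\bottomrule
\end{tabular}
\caption{General guarantees for constant $\eps$, with logarithmic factors omitted.}
\end{table}

The exponent $1/2$ cannot be improved.

\begin{theorem}\label{thm:lower}
Let $b$ be an integer and $\cU=\{-1,1\}^b$. Let $\bar u$ be the mean of the records, $\phi(S)=\bar u/\sqrt b$ and $F(S)=\mathrm{sign}(\bar u)\in\{-1,1\}^b$, so that $\Delta=2/n$. If $n<\sqrt b/(24\eps)$ and $\delta\le1/(48n)$, then every $(\eps,\delta)$-DP mechanism $M$ has a dataset $S$ with
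\[
\E\,\mathrm{err}(S,M(S))>\frac18=\frac{n\Delta}{16}.
\]
For the largest such $n$, the right side is of order $\Delta\sqrt b/\eps$.
\end{theorem}

\begin{remark}
The two theorems agree up to logarithmic factors when $\eps$ is constant. We do not know whether $\eps^{-3/2}$ in \eqref{eq:r} can be replaced by $\eps^{-1}$. This does not affect sample complexity for independent data. Running a $(1,\delta)$-DP mechanism on a random subsample of $\lfloor\eps n/2\rfloor$ records is $(\eps,\delta)$-DP \cite{BBG}, so the number of records needed grows only as $1/\eps$.
\end{remark}

\subsection{From Verification to Selection}

The next example shows what goes wrong when the noisy statistic is used directly.

\begin{example}\label{ex:relu}
Take a ReLU network $f(x)=\sum_{i\le m}a_i\max\{\langle v_i,x\rangle,0\}$ with $a_i=m^{-1/2}$ and $v_i=0$. It computes the zero function. After independent $\mathcal N(0,\sigma^2)$ noise is added to every weight, its expected value at a unit vector is $\sigma\sqrt{m/(2\pi)}$. The error grows with the width, although the function is the same for every width.

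Better post-processing does not remove the dimension in general, even when $b=1$. To tell $\phi=0$ from $\|\phi\|=t$ using only $\phi+\mathcal N(0,\sigma^2I_p)$, one needs $t$ of order $\sigma p^{1/4}$ \cite{IS}.
\end{example}

By \eqref{eq:bhat}, however, the noisy statistic is very good at \emph{checking} a given candidate. In any dimension it rejects a fixed dataset at distance $t$, except with probability $\exp(-t^2/(8\sigma^2))$. The obstacle is that one model can come from a huge number of datasets, so a union bound over datasets is of no use. The next theorem removes this obstacle for every private mechanism.

\begin{theorem}\label{thm:verify}
Let $G$ be an $(\eps,\delta)$-DP mechanism and let $F$ be a training procedure of size $b$. Put $\ell=b+\ln(1/\delta)$ and $D=\lceil b/\delta^2\rceil$. Call a model $c$ \emph{admissible} for $S$ if $c=F(S')$ for some $S'$ with
\begin{equation}\label{eq:adm}
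d_H(S,S')\le\frac{4\ell}{\eps}
\qquad\text{and}\qquad
B_G(S,S')\le\frac{4\ell\ln(2D)}{\eps}.
\end{equation}
There is a $(2\eps,30\delta)$-DP mechanism whose output on every $S$ is admissible for $S$ with probability one.
\end{theorem}

\begin{remark}
The first condition in \eqref{eq:adm} is the guarantee of the inverse sensitivity mechanism. It says nothing when $n\le b$. The second condition is the new one. For the Gaussian mechanism with $\Delta$ of order $1/n$, the distance $B_G$ grows like $n^2$, so the condition is informative once $n$ is about $\sqrt b$.
\end{remark}

\subsection{DP Tree Selection Algorithm}

A \emph{neighbour kernel} $P$ assigns to each dataset $S$ a distribution $P(S,\cdot)$ on its neighbours. Let $\T$ be the infinite tree in which every vertex has degree $D$, and let $d$ be its path distance. Algorithm~\ref{alg} uses a distribution $\Pi$ on finitely many neighbour kernels. This distribution depends on $F$, $G$, $\eps$ and $\delta$, and not on the data. We obtain it from the minimax theorem.

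\begin{algorithm}[h]
\caption{DP Tree Selection}\label{alg}
\textbf{Input:} a dataset $S$\;
Draw $P\sim\Pi$. Label a root $o\in\T$ by $x(o)=S$. Moving away from $o$, label each vertex by an independent draw from $P(S'',\cdot)$, where $S''$ is the label of its parent\;
Independently draw $z\sim G(S)$\;
With $\theta=\eps/(8\ln(2D))$, give each model $c$ the weight
$w_o(c)=\sup\big\{g_{x(a)}(z)^{\theta}\,e^{-\eps d(o,a)/2}:\ a\in\T,\ F(x(a))=c\big\}$,
or $0$ if there is no such vertex\;
Draw $c$ with probability proportional to $w_o(c)$\;
\textbf{Output:} $c$ if it is admissible for $S$, and $F(S)$ otherwise\;
\end{algorithm}

The analysis has three parts.
\begin{enumerate}
\item Moving the root along one edge changes every weight by a factor of at most $e^{\eps/2}$. So the rule is private along the edges of the tree.
\item Only vertices within distance $O(\ell/\eps)$ of the root can compete with it. There are $\exp(\tilde O(b/\eps))$ of them, which is few enough for $z$ to check them all.
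\item A $b$-bit output carries at most $b/D$ bits about each of the $D$ random neighbours of the root. Its distribution is therefore almost the same whether or not a particular neighbour was drawn. This extends privacy from the edges of the tree to neighbours that are not in it.
\end{enumerate}

\begin{remark}
The tree can be cut at a large finite depth with an arbitrarily small change in the output distribution. Even then the algorithm takes at least exponential time. Our theorems determine what privacy permits, and they do not give a practical training method.
\end{remark}

\section{Applications}\label{sec:app}

In this section $\phi$ has sensitivity $\Delta$, and $r(\cdot)$ is given by \eqref{eq:r}.

\subsection{Selection and Release in Metric Spaces}

\begin{corollary}\label{cor:select}
Let $q_1,\dots,q_N:\R^p\to\R$ be $1$-Lipschitz, with $N\ge2$. There is an $(\eps,\delta)$-DP mechanism that always outputs an index $j$ with
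\[
q_j(\phi(S))\ge\max_iq_i(\phi(S))-2r(\log_2N).
\]
\end{corollary}

For constant $\eps$ the regret is $\tilde O(\Delta\sqrt{\log N})$, against $O(\Delta\log N)$ for the exponential mechanism. For example, one can choose $s$ out of $p$ features with regret $\tilde O(\Delta\sqrt{s\log p})$ under any Lipschitz criterion. The criterion need not be a sum of scores of single features.

A metric space has \emph{doubling dimension} at most $k$ if every ball is covered by $2^k$ balls of half its radius.

\begin{corollary}\label{cor:metric}
Let $f$ be an $L$-Lipschitz map from the range of $\phi$ to a metric space. There is an $(\eps,\delta)$-DP mechanism whose output is always within the following distance of $f(\phi(S))$:
\begin{enumerate}
\item $\alpha+Lr(b)$, if the image of $f$ is covered by $2^b$ balls of radius $\alpha$;
\item $2Lr(3k)$, if the metric space has doubling dimension at most $k$, where $k\ge1$.
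\end{enumerate}
\end{corollary}

The second part gives the familiar rate $\sqrt k$ of the Gaussian mechanism for nonlinear maps into any $k$-dimensional normed space.

\subsection{Classifiers With Any Number of Parameters}

Let $f_w$ be a real-valued model with weights $w\in\R^p$ that classifies by its sign. Let a learner return weights $w(S)$.

\begin{corollary}\label{cor:class}
Suppose that $w(\cdot)$ has sensitivity $K/n$, and that $\sup_x|f_w(x)-f_{w'}(x)|\le L\|w-w'\|$ on its range. Suppose that the functions $f_{w(S)}$ are covered by $2^b$ balls of radius $\gamma/2$ in the supremum norm. If
\[
n\ge\frac{2CKL}{\gamma\,\eps^{3/2}}\sqrt{b+\ln\frac1\delta}\ \ln\frac b\delta ,
\]
then an $(\eps,\delta)$-DP mechanism always outputs a function $\hat f$ with $\sup_x|\hat f(x)-f_{w(S)}(x)|\le\gamma$. In particular, for every distribution of test examples $(x,y)$ with $y\in\{-1,1\}$,
\[
\Pr\big[y\hat f(x)\le0\big]\le\Pr\big[yf_{w(S)}(x)\le\gamma\big].
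\]
\end{corollary}

So the error of the private classifier is at most the margin error of the non-private one, and $p$ does not appear.

\begin{remark}
The sensitivity assumption is the one used in output perturbation. It holds for strongly convex regularised objectives with Lipschitz loss \cite{BE,CMS}. It also holds, with $K=2Rn_0$, for the average of an arbitrary estimator of norm at most $R$ over disjoint batches of $n_0$ records \cite{NRS}. Such averaging preserves accuracy when the estimator is consistent for a true weight vector. We do not claim that the assumption holds for the usual training of deep networks.
\end{remark}

\begin{corollary}\label{cor:relu}
Consider the networks of Example~\ref{ex:relu}, of any width $m$, on the unit ball of $\R^k$, with $\sum_i(a_i^2+\|v_i\|^2)\le R^2$. Let $\gamma\le R^2$. For every learner of sensitivity $K/n$, the conclusion of Corollary~\ref{cor:class} holds with
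\[
n=\tilde O\!\left(\frac{KR^3\sqrt k}{\gamma^2\,\eps^{3/2}}\right).
\]
\end{corollary}

With $K,R,\gamma,\eps$ fixed, the general guarantee for Gaussian noise on the weights needs about $\sqrt{mk}$ records, and that for the inverse sensitivity mechanism needs about $k$. Corollary~\ref{cor:relu} needs about $\sqrt k$.

\subsection{Pure and Approximate Privacy}

For a mean in the unit ball of $\R^p$ and constant accuracy, pure DP needs about $p$ records and approximate DP needs about $\sqrt p$. The same saving is available for every Lipschitz function of a mean.

\begin{corollary}\label{cor:pure}
Let $\cU$ lie in the unit ball of $\R^p$, and let $f$ be a $1$-Lipschitz map from the convex hull of $\cU$ to a metric space. Suppose that a pure $1$-DP mechanism estimates $f(\bar u)$ within $\alpha$, with probability at least $1/2$, on every dataset of $n_0$ records, where $n_0\ge\alpha^{-2}$. Then a $(1,\delta)$-DP mechanism always estimates $f(\bar u)$ within $4\alpha$ from $\tilde O(\sqrt{n_0}/\alpha)$ records.
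\end{corollary}

\section{Conclusions}

Noise that accumulates over parameters is a defect of particular mechanisms. For a given Euclidean sensitivity, the worst-case cost of privacy is the square root of the number of bits in the released model, up to logarithmic factors. A stable, Lipschitz model with more parameters need cost no more than a smaller one that computes the same functions. Feature selection is one way to reduce the number of bits, and any other form of compression serves equally well.

Three questions remain: the optimal power of $\eps$, efficient versions for structured procedures, and an analogue when sensitivity and backward error are measured in $\ell_\infty$.

\appendix
\section{Appendix}

Sections~\ref{app:tree}--\ref{app:verify} use the notation of Theorem~\ref{thm:verify} and Algorithm~\ref{alg}. We write $\TV$ for the total variation distance. Directly from the definition of $H$, for any four distributions,
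\begin{equation}\label{eq:tri}
H_{2\eps}(Q_1,Q_2)\le\TV(Q_1,Q_1')+H_{2\eps}(Q_1',Q_2')+e^{2\eps}\,\TV(Q_2',Q_2).
\end{equation}
Also, $H_{2\eps}$ is jointly convex, because it is a supremum of linear functions.

\subsection{The Rule on a Fixed Tree}\label{app:tree}

A \emph{labelling} is a map $x:\T\to\cU^n$ that sends adjacent vertices to neighbours. Take the densities $g_S$ to be finite everywhere. There are finitely many datasets, so all the weights $w_o(c)$ are finite.

For a labelling $x$, a root $o$ and a value $z$, let $Q_{x,o,z}$ be the distribution on $\cC$ proportional to $w_o$. If all weights vanish, let it be the point mass at a fixed model. Let $Q_{x,o}$ be the average of $Q_{x,o,z}$ over $z\sim G(x(o))$. These distributions depend only on labels and distances, so they are unchanged when an automorphism of $\T$ is applied to both $x$ and $o$.

\begin{lemma}\label{lem:priv}
If $o$ and $o'$ are adjacent, then $H_{2\eps}(Q_{x,o},Q_{x,o'})\le\delta$ for every labelling $x$.
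\end{lemma}

\begin{proof}
For every vertex $a$ we have $|d(o,a)-d(o',a)|\le1$. So for fixed $z$,
\[
e^{-\eps/2}w_{o'}(c)\le w_o(c)\le e^{\eps/2}w_{o'}(c)\qquad\text{for all }c.
\]
Hence $Q_{x,o,z}(E)\le e^\eps Q_{x,o',z}(E)$ for every $E\subseteq\cC$. This includes the case in which all weights vanish.

The function $z\mapsto Q_{x,o,z}(E)$ takes values in $[0,1]$. Applying the privacy of $G$ to its level sets and integrating gives
\[
Q_{x,o}(E)\le e^\eps\,\E_{z\sim G(x(o'))}Q_{x,o,z}(E)+\delta\le e^{2\eps}Q_{x,o'}(E)+\delta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:acc}
For every labelling $x$ and root $o$, a draw from $Q_{x,o}$ is admissible for $x(o)$ with probability at least $1-2\delta$.
\end{lemma}

\begin{proof}
Put $S=x(o)$ and draw $z\sim G(S)$, so that $g_S(z)>0$ almost surely. For a vertex $a$ write
\[
d_a=d(o,a),\qquad B_a=B_G(S,x(a)),\qquad Y_a=\sqrt{g_{x(a)}(z)/g_S(z)}.
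\]
Then $\E Y_a=e^{-B_a}$. If $B_a=\infty$, then $Y_a=0$ almost surely and $a$ contributes no weight. We ignore these vertices. At most $D^j$ vertices have $d_a=j$, so
\[
\E\sum_a(2D)^{-d_a}e^{B_a}Y_a\le\sum_{j\ge0}2^{-j}=2.
\]
By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\ln Y_a\le\ln(2/\delta)+d_a\ln(2D)-B_a\qquad\text{for all }a.
\end{equation}

Assume \eqref{eq:good}, and divide all weights by $g_S(z)^\theta$. The vertex $a$ now contributes $Y_a^{2\theta}e^{-\eps d_a/2}$. The root contributes $1$, so the total weight is at least $1$. Since $2\theta\ln(2D)=\eps/4$ and $2/\delta\le2D$,
\[
\ln\big(Y_a^{2\theta}e^{-\eps d_a/2}\big)\le\frac\eps4-\frac{\eps d_a}{4}-\frac{\eps B_a}{4\ln(2D)}.
\]
Suppose that $F(x(a))$ is not admissible. Then $x(a)$ violates one of the two conditions in \eqref{eq:adm}. Because $d_a\ge d_H(S,x(a))$, the right side above is at most $1/4-\ell$. Every inadmissible model therefore has weight at most $e^{1/4-\ell}$, and their total probability is at most
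\[
2^be^{1/4-\ell}=\delta\,e^{1/4}(2/e)^b\le\delta.\qedhere
\]
\end{proof}

\subsection{From the Tree to a Random Pair of Neighbours}

For a neighbour kernel $P$, let $M_P(S)$ be the average of $Q_{x,o}$ over the random labelling grown by $P$ from $x(o)=S$. For a mechanism $M$ and neighbours $S,S'$, put
\[
\Lambda(M;S,S')=H_{2\eps}(M(S),M(S'))+H_{2\eps}(M(S'),M(S)).
\]

\begin{lemma}\label{lem:degree}
For every distribution $\nu$ on ordered pairs of neighbours, there is a neighbour kernel $P$ with $\E_{(S,S')\sim\nu}\Lambda(M_P;S,S')\le12\delta$.
\end{lemma}

\begin{proof}
Since $\Lambda$ is symmetric in $S$ and $S'$, we may assume that $\nu$ is symmetric. Let $P(S,\cdot)$ be the conditional distribution of $S'$ given $S$ under $\nu$. If $S$ has marginal probability zero, let $P(S,\cdot)$ be the point mass at $S$.

Fix a vertex $o'$ adjacent to $o$. For $(S,S')$ in the support of $\nu$, let $M_P(S\mid S')$ be the output distribution on input $S$, conditional on $x(o')=S'$.

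\emph{The two conditional distributions are close to each other.} Under this conditioning, $x(o)=S$ and $x(o')=S'$, and the two halves of $\T$ on either side of the edge $oo'$ are grown independently by $P$ from $o$ and from $o'$. This is also the distribution of the labelling grown from the root $o'$ with label $S'$, conditional on $x(o)=S$. Some automorphism of $\T$ exchanges $o$ and $o'$. Hence, for this one random labelling,
\[
M_P(S\mid S')=\E\,Q_{x,o},\qquad M_P(S'\mid S)=\E\,Q_{x,o'}.
\]
Lemma~\ref{lem:priv} and convexity give
\begin{equation}\label{eq:cond}
H_{2\eps}\big(M_P(S\mid S'),M_P(S'\mid S)\big)\le\delta.
\end{equation}

\emph{Conditioning changes little.} Fix $S$. Let $X_1,\dots,X_D$ be the labels of the vertices adjacent to $o$, and let $J$ be the output. The $X_i$ are independent, so the mutual informations satisfy
\[
\sum_{i=1}^DI(J;X_i)\le I(J;X_1,\dots,X_D)\le\ln|\cC|\le b\ln2.
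\]
The terms on the left are equal by symmetry. Each of them equals
\[
\E_{S'\sim P(S,\cdot)}\mathrm{KL}\big(M_P(S\mid S')\,\|\,M_P(S)\big).
\]
The inequalities of Pinsker and Jensen now give
\begin{equation}\label{eq:tv}
\E_{S'\sim P(S,\cdot)}\TV\big(M_P(S\mid S'),M_P(S)\big)\le\sqrt{\frac{b\ln2}{2D}}\le0.59\,\delta.
\end{equation}

Since $\nu$ is symmetric, \eqref{eq:tv} also bounds the $\nu$-average of $\TV(M_P(S'\mid S),M_P(S'))$. Combining \eqref{eq:tri}, \eqref{eq:cond} and \eqref{eq:tv},
\[
\E_\nu H_{2\eps}(M_P(S),M_P(S'))\le\delta+0.59\,(1+e^2)\,\delta\le6\delta.
\]
The other term of $\Lambda$ has the same expectation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:verify}}\label{app:verify}

\begin{proof}
A mechanism with outputs in $\cC$ is a point of a finite product of simplices. Let $\mathcal M$ be the closed convex hull of the mechanisms $M_P$. It is compact. The function $(M,\nu)\mapsto\E_\nu\Lambda(M;S,S')$ is continuous, convex in $M$ and linear in $\nu$. By the minimax theorem and Lemma~\ref{lem:degree},
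\[
\min_{M\in\mathcal M}\ \max_{\text{neighbours }S,S'}\Lambda(M;S,S')
=\max_\nu\ \min_{M\in\mathcal M}\E_\nu\Lambda(M;S,S')\le12\delta.
\]
By continuity, some finite mixture $M'=\E_{P\sim\Pi}M_P$ has $\Lambda(M';S,S')\le13\delta$ for all neighbours. This defines $\Pi$.

By Lemma~\ref{lem:acc}, the output of $M'$ on $S$ is inadmissible with probability at most $2\delta$. The last line of Algorithm~\ref{alg} replaces such an output by $F(S)$, which is admissible. This changes each output distribution by at most $2\delta$ in total variation. By \eqref{eq:tri}, the resulting mechanism $M$ satisfies, for all neighbours,
\[
H_{2\eps}(M(S),M(S'))\le13\delta+2(1+e^2)\delta\le30\delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We may assume $\Delta>0$, since otherwise $\phi$ is constant and any fixed value of $F$ can be output.

First let $F$ have size $b$. Put $\eps'=\eps/2$, $\delta'=\delta/30$ and $D=\lceil b/\delta'^2\rceil$. Let $G$ be the Gaussian mechanism of Definition~\ref{def:gauss} with parameters $(\eps',\delta')$. Theorem~\ref{thm:verify} gives an $(\eps,\delta)$-DP mechanism. By \eqref{eq:bhat} and \eqref{eq:adm}, it always outputs $F(S')$ for some $S'$ with
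\[
\|\phi(S')-\phi(S)\|^2\le\frac{128\,\Delta^2}{\eps'^3}\,\ln\frac{1.25}{\delta'}\ \Big(b+\ln\frac1{\delta'}\Big)\ln(2D).
\]
Call the square root of the right side $r_0(b,\delta)$. It is at most $r(b)$ if $C$ is large enough.

Now assume only the local bound, and put $b'=\lceil2b+\log_2(2/\delta)\rceil$. Enlarging $C$, we have $r_0(b',\delta/2)\le r(b)$, and also $r(b)\ge\Delta$. Write
\[
\mathcal L_t(S)=\{F(S'):\|\phi(S')-\phi(S)\|\le t\}.
\]
Draw a uniformly random function $h:\cC\to\{0,1\}^{b'}$. Run the $(\eps,\delta/2)$-DP mechanism just constructed for the procedure $h\circ F$, and let $y$ be its output. There is a model $c\in\mathcal L_{r(b)}(S)$ with $h(c)=y$. Output the first such model in a fixed order. Its backward error is at most $r(b)$.

For privacy, fix neighbours $S,S'$. Both $\mathcal L_{r(b)}(S)$ and $\mathcal L_{r(b)}(S')$ lie in $\mathcal L_{r(b)+\Delta}(S)$, which has at most $2^b$ elements. The function $h$ is injective on this set except with probability $2^{2b-b'}\le\delta/2$. For such an $h$, the final output is the same function of $y$ on both inputs, so the $(\eps,\delta/2)$ inequality holds conditionally on $h$. Averaging over $h$ proves $(\eps,\delta)$-DP.
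\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Suppose that the expected backward error is at most $1/8$ on every dataset. Draw $\mu$ uniformly from $[-1,1]^b$. Given $\mu$, draw independent records $u_1,\dots,u_n$ with independent coordinates and mean $\mu$. Let $c=M(S)$.

\emph{Accuracy.} Let $S'$ attain $\mathrm{err}(S,c)$, and let $\bar u'$ be its mean. If $c_j\bar u_j<0$, then $|\bar u_j|\le|\bar u_j-\bar u_j'|$. Hence
\[
\langle c,\bar u\rangle\ge\|\bar u\|_1-2\|\bar u-\bar u'\|_1\ge\|\bar u\|_1-2b\,\mathrm{err}(S,c).
\]
Since $\E\|\bar u\|_1\ge\E\|\mu\|_1=b/2$, we get $\E\langle c,\bar u\rangle\ge b/4$.

Put $T=\sum_i\E\langle c,u_i-\mu\rangle$ and $h_j(\mu)=\E[c_j\mid\mu]$. Differentiating the product distribution gives
\[
(1-\mu_j^2)\,\partial_jh_j(\mu)=\E\Big[c_j\sum_i(u_{ij}-\mu_j)\,\Big|\,\mu\Big].
\]
Integrating by parts in $\mu_j$ and summing over $j$ gives $T=2\E\langle c,\mu\rangle$. Therefore $\E\langle c,\bar u\rangle=T/2+T/n$, and $T\ge b/6$.

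\emph{Privacy.} Fix $i$ and put $Z=\langle c,u_i-\mu\rangle$. Define $Z'$ in the same way, but with $M$ run on the dataset in which $u_i$ is replaced by an independent copy. Then $\E Z'=0$, $\E|Z'|\le\sqrt b$ and $|Z|,|Z'|\le2b$. Integrating the privacy inequality over level sets gives, for the positive and negative parts,
\[
\E Z_+\le e^\eps\,\E Z'_++2b\delta,\qquad \E Z_-\ge e^{-\eps}\,\E Z'_--2b\delta.
\]
So $\E Z\le\sqrt b\,\sinh\eps+4b\delta\le2\eps\sqrt b+4b\delta$. Summing over $i$,
\[
T\le2n\eps\sqrt b+4nb\delta<\frac b{12}+\frac b{12}=\frac b6,
\]
which is a contradiction.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
Apply Theorem~\ref{thm:main} to $F(S)=\arg\max_iq_i(\phi(S))$, with ties broken by a fixed rule. The output maximises the scores at a point within $r(\log_2N)$ of $\phi(S)$. Each score changes by at most this distance between the two points.
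\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:metric}]
For the first part, let $F(S)$ be the centre of a covering ball that contains $f(\phi(S))$, and apply Theorem~\ref{thm:main}.

For the second, put $\alpha=Lr(3k)$. Take a maximal subset of the image of $f$ whose pairwise distances exceed $\alpha$, and let $F(S)$ be a point of it nearest to $f(\phi(S))$. Recall that $r(3k)\ge\Delta$. If $\|\phi(S')-\phi(S)\|\le r(3k)+\Delta$, then $F(S')$ is within $3\alpha$ of $f(\phi(S))$. A ball of radius $3\alpha$ is covered by $2^{3k}$ balls of radius $\alpha/2$, and each of these contains at most one value of $F$. So the local form of Theorem~\ref{thm:main} applies with $b=3k$, and the error is at most $\alpha+Lr(3k)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
Apply the first part of Corollary~\ref{cor:metric} with $\phi=w(\cdot)$, the supremum norm and $\alpha=\gamma/2$. The condition on $n$ says that $Lr(b)\le\gamma/2$.
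\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
By the Cauchy--Schwarz inequality, the network is Lipschitz in its weights with $L=\sqrt2R$.

We bound the covering number by Maurey's sampling argument. Since $\sum_i|a_i|\|v_i\|\le R^2/2$, every such network can be written as
\[
f(x)=\frac{R^2}2\,\E\big[s\max\{\langle v,x\rangle,0\}\big]
\]
for a random unit vector $v$ and a random $s\in\{-1,0,1\}$. Replace the expectation by an average of $t$ independent copies. By symmetrisation and the contraction inequality \cite[Theorem 4.12]{LT}, the expected supremum error on the unit ball is at most
\[
\frac{R^2}{2}\cdot4\,\E\Big\|\frac1t\sum_{j\le t}\xi_jv^{(j)}\Big\|\le\frac{2R^2}{\sqrt t},
\]
where the $\xi_j$ are independent signs. For $t=\lceil64R^4/\gamma^2\rceil$ this is at most $\gamma/4$.

Round each $v^{(j)}$ to a net of the sphere with radius $\gamma/(2R^2)$ and size at most $(6R^2/\gamma)^k$. This adds an error of at most $\gamma/4$. Hence Corollary~\ref{cor:class} applies with $b=t\big(k\log_2(6R^2/\gamma)+2\big)$.
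\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pure}]
We use the packing argument of \cite{HT}. Among the values of $f$ on means of $n_0$ records, take a maximal set whose pairwise distances exceed $2\alpha$. The balls of radius $\alpha$ around its points are disjoint. By group privacy, on one fixed dataset the pure mechanism gives each of them probability at least $e^{-n_0}/2$. So the set has at most $2e^{n_0}\le2^{3n_0}$ points.

Every point of the convex hull of $\cU$ is the expectation of a random record. It is therefore within $n_0^{-1/2}\le\alpha$ of some mean of $n_0$ records. So the image of $f$ is covered by $2^{3n_0}$ balls of radius $3\alpha$. Apply Corollary~\ref{cor:metric} with $\phi=\bar u$ and $\Delta=2/n$, and choose $n$ so that $r(3n_0)\le\alpha$.
\end{proof}

\end{document}
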